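# Elementary Proofs for Optimized Substructure Discovery in Labeled Ordered Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the complexity of finding a labeled ordered tree that best separates positive from negative documents. Abe, Kawasoe, Asai, Arimura, and Arikawa bounded the running time of their algorithm OPTT by $O(k^{k+1}b^kN)$ for patterns of size at most $k$, on data of size $N$ and branching $b$. For patterns of unbounded size, they showed that maximum agreement is hard to approximate within $770/767-\varepsilon$. We give short, self-contained proofs of both theorems in stronger forms. The first is an injection from list entries to subtrees of the data, and gives $O(k^2(eb)^{k-1}N)$. The second is a direct reduction from satisfiability. It uses no earlier inapproximability result and gives the optimal ratio $2-\varepsilon$.

## 1 Introduction

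Web pages and XML documents are naturally viewed as *labeled ordered trees*. Given such documents, some marked as interesting, *optimized pattern discovery* asks for a tree pattern whose presence best predicts the mark.

Abe et al. [1] proved two theorems on this problem. Their Theorem 3 says that the algorithm OPTT runs in linear time when the pattern size and the branching of the data are bounded. Their Theorem 4 says that, without a size bound, even approximate optimization is NP-hard. In this paper, we derive both from the definitions. The only outside result we use is the NP-completeness of satisfiability [5].

### 1.1 Main Results

For patterns of size at most $k$, we show that OPTT takes $O(k^2(eb)^{k-1}N)$ time (Theorem 1). The proof in [1] partitions the patterns by size and by the position of their last node, and then solves a recurrence. We observe instead that every list entry written by the algorithm comes from a different subtree of the data. No recurrence is needed, nor any lemma on enumeration or duplicate detection, and the superexponential factor $k^{k+1}$ disappears.

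For patterns of unbounded size, we show that no ratio $2-\varepsilon$ is achievable in polynomial time unless $P=NP$ (Theorem 2). As in [1], this holds for trees of depth at most three and also for trees of branching at most two. The result of [1] is derived from the inapproximability of maximum agreement for Boolean conjunctions [3], which rests on the PCP theorem. We replace that whole chain with two observations:

- A pattern that matches both sibling orders $x\,\bar x$ and $\bar x\,x$ cannot contain both literals.
- One document can hold a test for every clause. A single violated clause then makes the pattern wrong on *all* negative documents, so the gap needs no amplification.

### 1.2 Organization

Section 2 fixes the definitions, and Section 3 recalls OPTT. Section 4 contains the two proofs, which can be read independently. Section 5 concludes.

### 1.3 Related Works

OPTT is built on the rightmost expansion of Asai et al. [2] and Zaki [11]. The subtree count that we use is classical; see Borgs et al. [4, Section 2.4] for a sharper form. We include a proof for completeness. Our contribution in the bounded case is only to charge the work of OPTT to these subtrees.

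The constant $770/767$ is due to Ben-David, Eiron, and Long [3]. The reduction that transfers it to trees is deferred in [1] to a technical report, which we have not seen. Feldman [6] raised the constant for conjunctions to $2-\varepsilon$, again by PCP-based methods, and a ratio-preserving reduction would carry that constant over to trees. Thus the point of Theorem 2 is its elementary proof more than its constant.

Closest to our reduction are NP-hardness proofs for *exact* consistency with a sample. Staworko and Wieczorek [9, Theorem 8.1] reduce satisfiability to consistency of twig queries, with a single negative tree and a separating pattern that encodes an assignment. Ten Cate et al. [10] give a reduction of this kind for conjunctive queries. Consistency for sequences was studied by Jiang and Li [7] and Middendorf [8], and forcing a choice by listing two symbols in opposite orders is a familiar device for common subsequences. We borrow these ideas. What we add is an arrangement of copies of the formula under which any pattern matching at least two documents, but not all, reveals a satisfying assignment.

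## 2 Preliminaries

### 2.1 Optimized Pattern Discovery

A *sample* $(\mathcal D,\xi)$ consists of a finite collection $\mathcal D$ of trees, called *documents*, and a map $\xi:\mathcal D\to\{0,1\}$. A document $D$ is *positive* if $\xi(D)=1$ and *negative* if $\xi(D)=0$. For a pattern $T$, put $T(D)=1$ if $T$ matches $D$, as defined below, and $T(D)=0$ otherwise.

Let $n_\alpha$ be the number of documents with $T(D)=\alpha$, and let $n_\alpha^+$ be the number of positive ones among them. For an impurity function $\psi:[0,1]\to\mathbf R$, such as the classification error, the entropy, or the Gini index, the *cost* of $T$ is
$$\Psi(T)=n_1\,\psi(n_1^+/n_1)+n_0\,\psi(n_0^+/n_0),$$
where a term with $n_\alpha=0$ is zero. The *optimized pattern discovery problem* is to minimize $\Psi$.

The *agreement* of $T$ is the fraction of documents with $T(D)=\xi(D)$, and the *maximum agreement problem* is to maximize it. A *$\rho$-approximation algorithm* returns a pattern whose agreement is at least $1/\rho$ times the maximum.

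### 2.2 Labeled Ordered Trees

All trees are rooted, their nodes carry labels from an unbounded alphabet, and the children of each node are ordered from left to right. The *depth* of a tree is the largest number of nodes on a path from the root to a leaf. Its *branching* is the largest number of children of a node. We write $\pi^p(x)$ for the ancestor $p$ edges above $x$, so $\pi^0(x)=x$.

A *subtree* of $D$ is any nonempty connected set of nodes, with the labels, edges, and sibling order inherited from $D$. A *pattern* is a tree $T$. It *matches* $D$ if some subtree of $D$ is isomorphic to $T$, and we call such a subtree a *copy* of $T$. The copies are exactly the images of the matching functions of [1]. The empty pattern $\bot$ matches every document.

## 3 The Mining Algorithm

For a nonempty pattern $T$, let $d(T)$ be the number of edges between its root and its rightmost leaf. For $0\le p\le d(T)$, the *$(p,\ell)$-expansion* of $T$ gives a new rightmost child, labeled $\ell$, to the node $p$ edges above that leaf. OPTT stores each pattern with a list of data nodes, the rightmost leaves of its copies. We call a position in one of these lists an *entry*.

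> **Algorithm OPTT** [1], with size bound $k\ge1$.
>
> 1. Evaluate $\bot$. Put each data node in the list of the one-node pattern with its label, and place these patterns in a stack or queue.
> 2. While the stack or queue is nonempty, remove a pattern $T$ and compute $\Psi(T)$ from its list. Unless $T$ has size $k$ or is pruned, do the following for $p=0,\dots,d(T)$:
>    - (a) For each entry $x$ of $T$ that the duplicate test does not skip, and each child $y$ of $\pi^p(x)$ that follows $x$ in preorder, append $y$ to the list of the $(p,\ell)$-expansion of $T$, where $\ell$ is the label of $y$.
>    - (b) Insert the expansions that received an entry into the stack or queue.
> 3. Return the evaluated patterns of least cost.

In Step 2(a), $y$ ranges over the children of $x$ if $p=0$, and over the right siblings of $\pi^{p-1}(x)$ otherwise. The duplicate test skips $x$ if $p\ge1$ and the preceding entry has the same $p$-th ancestor. The pruning test compares a bound, computed in constant time from $n_1$ and $n_1^+$, with the least cost so far. Our analysis holds whatever these two tests decide.

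We use the unit-cost model, with labels numbered by integers no larger than the size of the data and with $\psi$ evaluated in constant time. One scan in Step 2(a) serves all labels: the new lists are reached through an array indexed by labels, allocated once and cleared only where it was used.

The pseudocode in [1] displays this last step as a loop over the alphabet, but the analysis there also charges only for list entries. Some such convention is necessary for the theorem of [1] as well as for ours. Trying every label separately would take $\Omega(N^2)$ time for $k=2$ on a path with $N$ distinct labels.

## 4 Theoretical Analysis

### 4.1 Patterns of Bounded Size

Suppose that the documents have $N$ nodes in total and branching at most $b$, where $b\ge1$. Let $S_k$ be the number of their subtrees with at most $k$ nodes.

**Lemma 1.** *For every $k\ge1$, we have $S_k\le(eb)^{k-1}N$.*

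*Proof.* Put $q=k-1$. List the nodes of a subtree in preorder as $v_1,\dots,v_s$. Record $v_1$ and the set
$$A=\{(i,j):\text{the $j$-th child of $v_i$ in the document belongs to the subtree}\}.$$
This record determines the subtree: $v_{t+1}$ is the first in preorder among the unlisted nodes named by pairs of $A$ with $i\le t$. There are $N$ choices for $v_1$. Since $A\subseteq\{1,\dots,q\}\times\{1,\dots,b\}$ and $|A|=s-1\le q$, the number of choices for $A$ is at most
$$\sum_{a\le q}\binom{qb}{a}\le b^q\sum_{a}\binom{qb}{a}b^{-a}=b^q(1+1/b)^{qb}\le(eb)^q.\qquad\square$$

**Theorem 1.** *OPTT runs in $O(k^2(eb)^{k-1}N)$ time. In particular, it runs in $O(k^{k+1}b^kN)$ time.*

*Proof.* Give each entry a *history*. An entry $v$ made in Step 1 has history $(v)$. An entry $y$ made while scanning an entry $x$ has the history of $x$ followed by $y$.

By induction, the history of an entry of $T$ lists a copy of $T$ in preorder. Indeed, $\pi^p(x)$ lies in the copy because $p\le d(T)$, and $y$ is a child of it that comes after the last node $x$. Also by induction, distinct entries have distinct histories: an entry $x$ produces a given node $y$ at most once, since the parent of $y$ determines $p$. Hence the patterns of size at most $s$ have at most $S_s$ entries in total.

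Every nonempty pattern created has an entry, and its cost is found in one pass over its list by stamping the documents met. So creating, evaluating, and reporting patterns takes $O(k)$ time per entry. An entry of a pattern of size less than $k$ is also scanned for at most $k$ values of $p$, each in $O(k+b)$ time. By Lemma 1, the total is
$$O\bigl(kS_k+k(k+b)S_{k-1}\bigr)=O\bigl(k^2(eb)^{k-1}N\bigr).$$
The second bound follows from $e^{k-1}\le 2k^{k-1}$. $\square$

### 4.2 Patterns of Unbounded Size

Let $F$ be a CNF formula with at least one variable and one clause, and let $m\ge2$. Take copies $F_1,\dots,F_m$ of $F$ on disjoint sets of variables, and put $G=F_1\wedge\dots\wedge F_m$. We regard a clause as a set of literals.

Let $H$ be a tree with pairwise distinct labels whose leaves are the literals $x,\bar x$ for all variables $x$ of $G$, with $\bar x$ the next sibling of $x$. We modify $H$ in two ways:

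- $H-Z$ is obtained by deleting the leaves in a set $Z$ of literals.
- $H_i$ is obtained by swapping the leaves $x$ and $\bar x$ for every variable $x$ of $F_i$.

The sample has positive documents $D_1,\dots,D_m$ and negative documents $D_{m+1},\dots,D_{2m}$, assembled from *parts*. Every document has the part $H-C$ for every clause $C$ of $G$. A positive document $D_i$ has the additional part $H_i$. The parts of $D_i$ hang below a tree of new nodes, all carrying a label $\#_i$ that is used nowhere else.

To obtain depth three, let $H$ be a root with all literals as its children, and hang the parts below a single new node. To obtain branching two instead, take a binary tree with one leaf per variable $x$, give that leaf the children $x,\bar x$, and join the parts by a binary tree. Either sample is built in time polynomial in $|F|$ and $m$.

*Example 1.* Let $F$ be the single clause $\{x\}$ and let $m=2$. In term notation, $H=r(x_1,\bar x_1,x_2,\bar x_2)$. Every document has the parts $r(\bar x_1,x_2,\bar x_2)$ and $r(x_1,\bar x_1,\bar x_2)$. The pattern $r(x_1,x_2)$ matches neither of these, but it matches both $H_1=r(\bar x_1,x_1,x_2,\bar x_2)$ and $H_2=r(x_1,\bar x_1,\bar x_2,x_2)$.

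**Lemma 2.**

*(a) If $F$ is satisfiable, then some pattern matches exactly the positive documents.*

*(b) If a pattern $T$ matches at least two documents but not all, then some $F_i$ is satisfied by the assignment that makes $x$ true exactly when $x$ is a label of $T$.*

*Proof.* Copies are connected. So a pattern without $\#$-labels matches a document if and only if it matches one of its parts.

(a) Let $Z$ be the set of false literals under a satisfying assignment of $G$, and put $T=H-Z$. Since $T$ keeps only one leaf of each pair $x,\bar x$, the swaps do not affect it, and it matches every $H_i$. It contains a literal of every clause $C$, so it matches no $H-C$.

(b) Let $T$ match $D_i$ and $D_j$ with $i\ne j$. It has no $\#$-label, because each such label occurs in only one document. It matches no $H-C$, because it would then match all documents. Hence $i,j\le m$, and $T$ matches both $H_i$ and $H_j$.

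For a variable $x$ of $F_i$, the siblings $x,\bar x$ have opposite orders in $H_i$ and $H_j$, so $T$ contains at most one of them. Undoing the swaps therefore turns a copy of $T$ in $H_i$ into a copy in $H$. As $T$ matches no $H-C$, this copy contains a literal of every clause $C$. For a clause of $F_i$, that literal is true under the stated assignment, since its complement is absent from $T$. $\square$

**Theorem 2.** *Let $0<\varepsilon\le1$. Unless $P=NP$, the maximum agreement problem for labeled ordered trees of unbounded size has no polynomial time $(2-\varepsilon)$-approximation algorithm. This remains true for trees of depth at most three, and for trees of branching at most two.*

*Proof.* Put $m=\lceil2/\varepsilon\rceil$, and run such an algorithm on the sample built from $F$. If $F$ is satisfiable, the maximum agreement is $1$ by Lemma 2(a). The returned pattern $T$ then has agreement at least
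$$\frac1{2-\varepsilon}>\frac12+\frac\varepsilon4\ge\frac{m+1}{2m}.$$
So $T$ is correct on at least $m+2$ documents. It therefore matches at least two positive documents and misses a negative one, and the assignment of Lemma 2(b) satisfies some $F_i$. If $F$ is unsatisfiable, no assignment satisfies any $F_i$. Testing this one assignment thus decides satisfiability in polynomial time. $\square$

Theorem 2 implies Theorem 4 of [1], since $770/767<2$. The pattern in Lemma 2(a) obeys the same depth or branching bound as the documents, so these bounds may be imposed on the patterns too.

The constant $2$ is best possible. The pattern $\bot$ matches everything and a node with an unused label matches nothing, so one of the two has agreement at least $1/2$.

The same construction also applies to the cost $\Psi$.

**Corollary 1.** *Suppose that $\psi(0)=\psi(1)=0$ and $\psi>0$ on $(0,1)$. Then it is NP-hard to decide whether some pattern has cost zero, even for samples of four documents.*

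*Proof.* Take $m=2$. A pattern has cost zero if and only if it matches exactly the two positive documents or exactly the two negative ones. By Lemma 2, such a pattern exists if and only if $F$ is satisfiable. $\square$

## 5 Conclusion

We gave elementary proofs of the two complexity theorems of Abe et al. For bounded patterns, OPTT writes at most one entry per small subtree of the data, which bounds its running time by $O(k^2(eb)^{k-1}N)$. For unbounded patterns, sibling order enforces a consistent assignment while every document tests all clauses, which gives the exact approximation threshold $2$ directly from satisfiability. Like the theorem of [1], our hardness result uses an unbounded alphabet, and we have not addressed fixed alphabets.
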